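\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}

\title{Multi-Kernel Polar Codes: Polarization and\\
Error Exponents from One Monotone Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that multi-kernel polar codes polarize
every binary-input discrete memoryless channel, provided that the binary
kernels have bounded size and infinitely many steps use a polarizing kernel.
The proof follows one monotone sequence: the negative logarithm of the
Bhattacharyya parameter, divided by the product of the partial distances.
It needs no martingale convergence theorem and no entropy-gap inequality.
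For finitely many kernels used with limiting frequencies, and a channel that
is not noiseless, the same sequence gives the error exponent through
Chebyshev's inequality.
\end{abstract}

\section{Introduction}
Polar codes \cite{polar} use Kronecker powers of the kernel
$T_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ to turn copies
of a channel into channels that are mostly almost perfect or almost useless.
The speed of this process was determined in \cite{AT}, and larger kernels were
treated in \cite{KSU}. Multi-kernel polar codes \cite{mk} allow the kernel to
change from step to step.

Benammar, Bioglio, Gabry and Land \cite{BBGL} showed that these codes polarize
if every step changes the mutual information by a prescribed amount. That
implication is short. The work lies in checking its hypothesis, which they do
for two kernels using Mrs.\ Gerber's Lemma. By a separate bootstrapping
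argument, they then express the error exponent as a weighted mean of the kernel
exponents. The exponent of a finite Kronecker product had been computed in
\cite{LY}.

The simplest route to these conclusions that we know of adapts single-kernel
results, and it also has two stages. First, \c{S}a\c{s}o\u{g}lu, Telatar and
Ar{\i}kan \cite[Lemma 2]{STA} prove polarization from the martingale
convergence theorem and the Borel--Cantelli lemma. Second, Tal \cite{Tal}
starts from almost sure polarization and obtains the speed by perturbing the
partial distances and applying the strong law of large numbers. For general
kernels, both stages rest on one-step estimates from \cite{KSU}. Elementary
proofs of the first stage for $T_2$, such as \cite{GX,AlT}, avoid martingale
convergence at the cost of an additional contraction or entropy-gap inequality.

Here the two stages are merged. The one-step estimates make a normalized
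version of $-\log Z$ non-increasing, and its limit $\Lambda$ settles both
questions. Where $\Lambda>0$, the channels already become perfect at full
speed. Where $\Lambda=0$, they become useless, by the single inequality
\eqref{eq-key}. Beyond bounded convergence, the probabilistic tools are the
inequalities of Markov and Chebyshev. Mutual information is needed only to
compute $\PP(\Lambda>0)$.

Three ingredients are borrowed. Lemma~\ref{lem-step} is
\cite[Lemmas 3 and 13]{KSU}, which we reprove in one calculation and without
channel symmetry. The use of a run of squaring steps comes from \cite{STA}.
For $T_2$, Hassani and Urbanke \cite[Lemma 6]{HU} unroll the recursion of
$-\log Z$ into essentially the series $R_m$ below, and apply it after proving
polarization by other means. What we add is that this series proves
polarization as well, so that no first stage is needed.

Section II fixes the model. Section III proves polarization for kernels of
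bounded size and recovers the criterion of \cite{BBGL}. Section IV computes the
exponent. Two statements of \cite{BBGL} fail in boundary cases when read
literally. We identify these cases, with counterexamples, in Section IV and
Appendix~\ref{app-cor}.

\section{System model and code definition}
This section collects the notation and the elementary facts used later.
Logarithms are to base $2$.

\subsection{Channel model}
A channel $V$ has a uniform input $X\in\FF$ and a discrete output $Y$. It is
used without memory and need not be symmetric. We write $I(V)=I(X;Y)$ and
\[
 Z(V)=\sum_y\sqrt{V(y|0)V(y|1)}.
\]
If $Q=\PP(X=0\mid Y)$ and $h$ is the binary entropy function, then
\[
 Z(V)=\EE\bigl[2\sqrt{Q(1-Q)}\bigr],\qquad 1-I(V)=\EE[h(Q)].
\]
Both functions of $Q$ are continuous with values in $[0,1]$. Both equal $0$
exactly on $\{0,1\}$ and equal $1$ exactly at $1/2$. Along any sequence of
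channels, $Z\to0$ therefore forces $Q$ to approach $\{0,1\}$ in probability,
and $Z\to1$ forces it to approach $1/2$. Hence, uniformly over channels,
\begin{equation}\label{eq-IZ}
 Z\to0\ \Rightarrow\ I\to1,\qquad Z\to1\ \Rightarrow\ I\to0 .
\end{equation}
The same formulas show that $Z(V)=0$ if and only if $I(V)=1$.

\subsection{Channel polarization}
A \emph{kernel} is an invertible $l\times l$ matrix $T$ over $\FF$, with
$l\ge2$. Let $U_1^l$ be uniform, and send $X_1^l=U_1^lT$ through $l$ copies of
$V$. For $1\le b\le l$, let $V_b$ be the channel from $U_b$ to
$(Y_1^l,U_1^{b-1})$. Since $X_1^l$ is uniform, the chain rule gives
\begin{equation}\label{eq-cons}
 \frac1l\sum_{b=1}^l I(V_b)=I(V).
\end{equation}

\subsection{Multi-kernel code construction}
Fix a channel $W$ and kernels $T^{(1)},T^{(2)},\dots$ of sizes
$l_1,l_2,\dots$ After $m$ steps, the length is $N=l_1\cdots l_m$ and the
transformation matrix is
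\[
 G_N=T^{(1)}\otimes\cdots\otimes T^{(m)}.
\]
Up to relabeling outputs, the $N$ channels that $G_N$ creates from $W$ are
$W_{b_1,\dots,b_m}=(W_{b_1,\dots,b_{m-1}})_{b_m}$, where step $m$ uses
$T^{(m)}$.

To see this, write the input of $G\otimes T$ as an array. Encoding applies $T$
to every row and then $G$ to every column, and the columns are independent.
Knowing the earlier rows before applying $T$ is the same as knowing them
afterwards. Thus the $a$-th encoded row is seen through independent copies of
the $a$-th channel created by $G$, as claimed.

\section{Polarization of multi-kernel polar codes}
We now construct the monotone sequence and prove the main theorem.

\subsection{Definitions}
Let $B_1,B_2,\dots$ be independent, with $B_m$ uniform on $\{1,\dots,l_m\}$,
and put
\[
 I_m=I(W_{B_1,\dots,B_m}),\qquad Z_m=Z(W_{B_1,\dots,B_m}).
\]
By \eqref{eq-cons}, $\EE[I_m]=I(W)$ for every $m$.

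\begin{definition}
The code \emph{polarizes} $W$ if, for every $0<\epsilon<1$, we have
$\PP(I_m\ge1-\epsilon)\to I(W)$ and $\PP(I_m\le\epsilon)\to1-I(W)$.
\end{definition}

\begin{definition}
Let $T$ have rows $t_1,\dots,t_l$. The \emph{partial distance} $D_b\ge1$ is the
least Hamming weight in $t_b+\langle t_{b+1},\dots,t_l\rangle$. The kernel is
\emph{polarizing} if some $D_b\ge2$. Row $b$ is \emph{exact} if $D_j=1$ for all
$j>b$.
\end{definition}

In a polarizing kernel, the last row with $D_b\ge2$ is exact. We call it the
\emph{repetition row}. In any other kernel, all rows are exact. A step is
called polarizing if its kernel is.

\subsection{Proof of polarization}
Apart from \eqref{eq-cons}, we need one fact about a single step. It is proved
in Appendix~\ref{app-step}.

\begin{lemma}\label{lem-step}
For every channel $V$ and every row $b$ of a kernel of size $l$,
\[
 Z(V)^{D_b}\le Z(V_b)\le2^{l-b}Z(V)^{D_b},
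\]
with equality on the left if row $b$ is exact.
\end{lemma}

Suppose that $Z(W)>0$ and that $l_m\le\ell$ for all $m$. Put $L_m=-\log Z_m$.
Let $d_m$ be the partial distance of row $B_m$ of $T^{(m)}$. Let $c_m=0$ if
this row is exact, and $c_m=\ell$ otherwise. By Lemma~\ref{lem-step},
\[
 d_mL_{m-1}-c_m\le L_m\le d_mL_{m-1}.
\]
Divide by $\Delta_m=d_1\cdots d_m$, with $\Delta_0=1$. The non-negative
sequence $L_m/\Delta_m$ is non-increasing, and it drops by at most
$c_m/\Delta_m$ at step $m$. Let $\Lambda$ be its limit. Summing the drops after
step $m$ gives
\begin{equation}\label{eq-sandwich}
 \Lambda\Delta_m\le L_m\le\Lambda\Delta_m+R_m,
\end{equation}
where
\[
 R_m=\sum_{k>m}\frac{c_k}{d_{m+1}\cdots d_k}.
\]
The remainder $R_m$ depends only on $B_{m+1},B_{m+2},\dots$, so it is
independent of $L_m$.

\begin{lemma}\label{lem-R}
Suppose that $l_m\le\ell$ for all $m$ and that infinitely many steps are
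polarizing. Then:
\begin{enumerate}
\item $\Delta_m\to\infty$ almost surely, and $\EE[R_m]\le2\ell^2$ for all $m$;
\item for every $\epsilon>0$ there is $\delta>0$ such that
$\PP(R_m<\epsilon)\ge\delta$ for all $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) A polarizing step selects its repetition row with probability at least
$1/\ell$, so at such a step $\EE[1/d_k]\le\rho=1-\frac1{2\ell}$. At the other
steps, $d_k=1$ and $c_k=0$. By independence, $\EE[1/\Delta_m]\to0$, so the
non-decreasing sequence $\Delta_m$ tends to infinity almost surely. Likewise,
$\EE[R_m]\le\ell\sum_{j\ge1}\rho^j\le2\ell^2$.

2) Choose an integer $r\ge1$ with $2^r\epsilon\ge4\ell^2$, and let $n$ be the
$r$-th polarizing step after $m$. With probability at least $\ell^{-r}$, these
$r$ steps all select their repetition rows. In that case
$c_{m+1}=\dots=c_n=0$ and $R_m\le2^{-r}R_n$. Independently, $R_n<4\ell^2$ with
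probability at least $1/2$, by Markov's inequality. Take $\delta=\ell^{-r}/2$.
\end{proof}

\begin{theorem}\label{th-pol}
Let $W$ be a binary-input discrete channel. If the kernel sizes are bounded and
infinitely many steps are polarizing, then $I_m$ converges in probability to a
variable $I_\infty$ with
\[
 \PP(I_\infty=1)=1-\PP(I_\infty=0)=I(W).
\]
In particular, the code polarizes $W$.
\end{theorem}
\begin{proof}
If $Z(W)=0$, then $I(W)=1$ and every $I_m$ equals $1$. Assume that $Z(W)>0$.
On $\{\Lambda>0\}$, we have $L_m\ge\Lambda\Delta_m\to\infty$ almost surely. We
claim that on $\{\Lambda=0\}$ the sequence $L_m$ tends to $0$ in probability.

Fix $0<\epsilon<M$. If $\epsilon\le L_m\le M$ and $R_m<\epsilon$, then
\eqref{eq-sandwich} gives $0<\Lambda\Delta_m\le M$. Since $L_m$ and $R_m$ are
independent, Lemma~\ref{lem-R} yields
\begin{equation}\label{eq-key}
 \delta\,\PP(\epsilon\le L_m\le M)\le\PP(0<\Lambda\le M/\Delta_m).
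\end{equation}
The right side tends to $0$, because $\Delta_m\to\infty$ almost surely. Next,
$\Lambda=0$ implies $L_m\le R_m$, so Markov's inequality gives
\[
 \PP(\Lambda=0,\ L_m>M)\le2\ell^2/M.
\]
Letting $m\to\infty$ and then $M\to\infty$ proves the claim:
\begin{equation}\label{eq-bad}
 \PP(\Lambda=0,\ L_m\ge\epsilon)\to0 .
\end{equation}

Thus, in probability, $Z_m\to0$ on $\{\Lambda>0\}$ and $Z_m\to1$ on
$\{\Lambda=0\}$. By \eqref{eq-IZ}, $I_m$ converges in probability to the
indicator of $\{\Lambda>0\}$. Since $0\le I_m\le1$ and $\EE[I_m]=I(W)$,
\begin{equation}\label{eq-mass}
 \PP(\Lambda>0)=I(W),
\end{equation}
which completes the proof.
\end{proof}

\subsection{Examples of polarizing kernels}
The two kernels examined in \cite{BBGL} are $T_2$ and
\[
 T_3=\begin{pmatrix}1&1&1\\1&0&1\\0&1&1\end{pmatrix}.
\]
Each has a last row of weight $2$, so each is polarizing, and
Theorem~\ref{th-pol} applies to every sequence built from them. This
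observation replaces the entropy calculations of \cite[Appendix A]{BBGL}.

The general criterion of \cite[Theorem 1]{BBGL} asks that, at every step $m$,
each channel $V=W_{b_1,\dots,b_{m-1}}$ satisfy
\begin{equation}\label{eq-crit}
 |I(V_b)-I(V)|\ge I(V)^\alpha(1-I(V))^\beta
\end{equation}
for all $1\le b\le l_m$, with some $\alpha,\beta>0$.

\begin{corollary}\label{cor-crit}
Assume \eqref{eq-crit}. The conclusion of Theorem~\ref{th-pol} holds in each of
the following cases:
\begin{enumerate}
\item the kernel sizes are bounded, and $\alpha,\beta$ may depend on the step
and on $V$;
\item the kernel sizes are arbitrary, and $\alpha,\beta$ are fixed.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app-cor}. There we also show that the criterion
is false if the sizes may grow and $\alpha,\beta$ may vary at the same time.

Theorem~\ref{th-pol} also covers kernels that the criterion misses. For
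example, the kernel with rows $100$, $110$, $001$ has $D_2=2$, but it satisfies
$I(V_3)=I(V)$ for every $V$.

\section{Rate of convergence of multi-kernel polar codes}
On $\{\Lambda>0\}$, the quantity $-\log Z_m$ is asymptotic to
$\Lambda\Delta_m$. To find the error exponent, it only remains to compare
$\Delta_m$ with $N$.

\subsection{Definitions}
\begin{definition}\label{def-rate}
The code has \emph{rate of convergence} $E$ on $W$ if:
\begin{enumerate}
\item $\PP(Z_m\ge2^{-N^\gamma})\to1$ for every $\gamma>E$;
\item $\PP(Z_m\le2^{-N^\gamma})\to I(W)$ for every $0<\gamma<E$.
\end{enumerate}
\end{definition}
Following \cite{KSU}, the \emph{exponent} of a kernel $T$ of size $l=l(T)$ is
\[
 E(T)=\frac1l\sum_{b=1}^l\frac{\log D_b}{\log l}.
\]

\subsection{Calculation of the rate of convergence}
\begin{theorem}\label{th-rate}
Let $W$ be a binary-input discrete channel with $I(W)<1$. Suppose that the
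kernels come from a finite set $\mathcal T$, and that each $T\in\mathcal T$
occurs with limiting frequency $p_T$. Then the rate of convergence is
\[
 E=\frac{\sum_{T\in\mathcal T}p_T\,E(T)\log l(T)}
        {\sum_{T\in\mathcal T}p_T\log l(T)} .
\]
\end{theorem}
\begin{proof}
The variables $\log d_k$ are independent and uniformly bounded, with means
$E(T^{(k)})\log l_k$. By Chebyshev's inequality, $\frac1m\log\Delta_m$ tends in
probability to the numerator of $E$. Also, $\frac1m\log N$ tends to its
denominator. Hence $\Delta_m/N^\gamma$ tends in probability to $0$ if
$\gamma>E$, and to $\infty$ if $\gamma<E$. By monotonicity,
\begin{equation}\label{eq-two}
 \Lambda\Delta_m\le L_m\le L_0\Delta_m .
\end{equation}
The upper bound gives condition 1).

For condition 2) we may assume $E>0$, so infinitely many steps are polarizing.
The lower bound in \eqref{eq-two} gives $\PP(\Lambda>0,\ L_m<N^\gamma)\to0$,
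while \eqref{eq-bad} gives $\PP(\Lambda=0,\ L_m\ge N^\gamma)\to0$. Therefore
$\PP(L_m\ge N^\gamma)\to\PP(\Lambda>0)$, which equals $I(W)$ by
\eqref{eq-mass}.
\end{proof}

This is \cite[Theorem 2]{BBGL}. As printed, that statement also admits
$I(W)=1$ and $\gamma=E$. Both cases have to be excluded, as they are in
\cite{KSU}. If $I(W)=1$, then $Z_m=0$ and condition 1) fails.

For $\gamma=E$, use only $T_2$ and take $1/2<I(W)<1$. Then $E=1/2$ and
$\log\Delta_m$ is binomial with parameters $m$ and $1/2$. So
$\PP(a\Delta_m\ge\sqrt N)\to1/2$ for every constant $a>0$. By \eqref{eq-two},
the choice $a=L_0$ contradicts condition 2), and any $a>0$ with
$\PP(\Lambda>a)>1/2$ contradicts condition 1).

\appendices
\section{One polarization step: Proof of Lemma \ref{lem-step}}\label{app-step}
For a probability mass function $f$ of the pair $(x,y)=(x_1^l,y_1^l)$, and for
$v\in\FF^l$, put
\[
 S_v(f)=\sum_{x,y}\sqrt{f(x,y)f(x+v,y)}.
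\]
The law of $(X_1^l,Y_1^l)$ is $p(x,y)=\prod_j\frac12V(y_j|x_j)$. The sum
$S_v(p)$ factors over the coordinates. Coordinate $j$ contributes $1$ if
$v_j=0$ and $Z(V)$ if $v_j=1$. Hence $S_v(p)=Z(V)^{|v|}$, where $|v|$ is the
Hamming weight.

Let $C=\langle t_{b+1},\dots,t_l\rangle$, choose $v\in t_b+C$ of weight $D_b$,
and set
\[
 q(x,y)=\frac1{|C|}\sum_{c\in C}p(x+c,y).
\]
Specifying $U_1^b$ is the same as specifying the coset $X_1^l+C$, and flipping
$U_b$ translates this coset by $v$. The pair $(x+C,y)$ has probability
$|C|\,q(x,y)$, and each coset has $|C|$ elements. Therefore $Z(V_b)=S_v(q)$.

For non-negative numbers $a_c,a'_c$, the Cauchy--Schwarz inequality and the
subadditivity of the square root give
\[
 \sum_c\sqrt{a_ca'_c}\le\sqrt{\sum_ca_c\sum_{c'}a'_{c'}}
 \le\sum_{c,c'}\sqrt{a_ca'_{c'}} .
\]
Take $a_c=p(x+c,y)$ and $a'_c=p(x+v+c,y)$, sum over $x,y$, and divide by $|C|$.
The result is
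\[
 S_v(p)\le S_v(q)\le\sum_{c\in C}S_{v+c}(p).
\]
Since $|C|=2^{l-b}$ and $|v+c|\ge|v|=D_b$, both bounds of the lemma follow.

Now let row $b$ be exact. Each $t_j$ with $j>b$ equals a unit vector modulo the
later rows. By downward induction, $C$ is spanned by unit vectors, say those
indexed by $J$. As $v$ has least weight in its coset, it vanishes on $J$. The
function $q$ is obtained from the product $p$ by averaging each factor $j\in J$
over $x_j$. These factors still contribute $1$ to $S_v$, and the others are
unchanged. Hence $S_v(q)=S_v(p)$. \hfill$\square$

\section{The increment criterion: Proof of Corollary \ref{cor-crit}}
\label{app-cor}
\subsection{The two cases}
1) If the last row of every kernel has weight at least $2$, then every step is
polarizing and Theorem~\ref{th-pol} applies. Otherwise, the last row of some
$T^{(m)}$ has weight $1$. Then $V_{l_m}$ amounts to a single use of $V$ with a
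known shift of the input, so $I(V_{l_m})=I(V)$. Now \eqref{eq-crit} forces
$I_{m-1}\in\{0,1\}$. By \eqref{eq-cons}, the process is constant from then on
and has mean $I(W)$.

2) This case is the short argument of \cite{BBGL}, written in the second-moment
form of \cite{AlT}, and we claim nothing new for it. By \eqref{eq-cons}, the
increments of $I_m$ are orthogonal, so $\sum_m\EE[(I_m-I_{m-1})^2]\le1$. Thus
$I_m$ converges in mean square to some $I_\infty$ of mean $I(W)$. Squaring
\eqref{eq-crit}, averaging, and letting $m\to\infty$ gives
$\EE[I_\infty^{2\alpha}(1-I_\infty)^{2\beta}]=0$. Hence $I_\infty\in\{0,1\}$
almost surely. \hfill$\square$

\subsection{A counterexample in the remaining case}
Consider the kernel with rows $e_1,e_1+e_2,\dots,e_1+e_l$, where the $e_j$ are
the unit vectors. Here $U_1=X_1+\dots+X_l$, and $U_b=X_b$ for $b\ge2$. An
erasure channel with erasure probability $z$ is turned into erasure channels
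with
\[
 z_1=1-(1-z)^l,\qquad z_b=z-z(1-z)^{l-b+1}\quad(b\ge2).
\]
For every $b$ we have $|z_b-z|\ge z(1-z)^l$, so \eqref{eq-crit} holds with
$\alpha=l$ and $\beta=1$. Only $z_1$ can exceed the mean $z$, so
\[
 \frac1l\sum_b|z_b-z|=\frac{2(z_1-z)}l\le\frac2l .
\]
Start from $z=1/2$ and use the sizes $l_m=2^{m+3}$. Then
$\EE|I_m-\frac12|\le\sum_{k\ge1}2/l_k=\frac14$ for all $m$. Polarization would
make this expectation tend to $\frac12$, so the code does not polarize this
channel.

\end{document}
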